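# Constant-Depth Approximation of Full Attention by k-Maximum Inner Product Attention and Its Limits at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k attention, also called k-Maximum Inner Product (k-MIP) attention, allows graph transformers to run on very large graphs. It is known to approximate full attention when the number of layers is unrestricted. However, this leaves open whether sparsification preserves expressive power at comparable depth. We show that it does. On $N$ tokens with positional encodings, every $L$-layer full-attention transformer is approximated, uniformly on bounded inputs, by a deterministic k-MIP transformer with $O(L)$ layers, one head, $k=\lceil\log N\rceil$ and polylogarithmic width. For $H$ heads and general $k$, the optimal depth overhead is $\Theta(1+\log\log N/\log(Hk+1))$. The construction uses inner product search to certify that a sample of the tokens is representative. In addition, we identify where this equivalence ends. A softmax head with logits bounded by $B$ can be approximated in constant depth with $Hk=N^{o(1)}$ if and only if $B=o(\log N)$. For $B=\Omega(\log N)$ and $Hk\ge\log N$, constant accuracy takes $\Theta(1+\log N/\log(Hk))$ layers. The lower bounds are unconditional, hold at any width and precision, and extend to GraphGPS on sparse graphs.

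## 1 Introduction

Graph transformers let every node exchange information with every other node, at a cost that is quadratic in the number of nodes. De Schouwer, Sáez de Ocáriz Borde and Dong (2026) reduce the memory cost to linear with k-MIP attention, in which a query reads only its $k$ highest-scoring keys. They also show that k-MIP transformers approximate every full-attention transformer in $L^p$.

Their theorem places no bound on depth. They point out that it gives no guarantee for a fixed number of layers, and they observe that a k-MIP layer approximates the full layer with the same weights poorly. The difficulty already appears for the mean of the tokens. A fixed sparse pattern needs logarithmic depth to reach most tokens. A random sample estimates the mean at once, but it fails on some inputs as soon as its randomness is fixed. Classical deterministic parallel algorithms with near-linearly many processors need $\Omega(\log\log N)$ steps (Chaudhuri, 1996). In this paper we determine how much depth sparsification costs.

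Our contributions are as follows.

- We show that k-MIP attention with $k=\lceil\log N\rceil$ estimates averages deterministically in a constant number of layers.
- We deduce that every full-attention transformer is approximated uniformly with constant depth overhead, and we determine the optimal overhead for all $H$ and $k\le N/2$.
- We prove that one softmax head with logits of order $\log N$ requires as many k-MIP layers, up to a constant factor, as collecting the entire input, whenever $Hk\ge\log N$. This holds at constant accuracy and yields a threshold in the logit scale.

## 2 Related work

### 2.1 Approximating full attention by top-k attention

The theorem of De Schouwer et al. (2026) adapts the construction of Yun et al. (2020), which tiles the input space. Liu et al. (2025) simulate low-rank attention by nearest neighbor attention with constant depth overhead and polynomial width. Their heads may average over arbitrarily many keys.

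Randomized top-k estimators of softmax attention are given by Haris (2024), Zharkov et al. (2026) and Li (2026). In particular, Zharkov et al. need only $O(\varepsilon^{-2})$ keys after appending a random coordinate to each key. These guarantees concern an input that is independent of the randomness. We ask for one network that is correct on every input.

### 2.2 Lower bounds for hard and sparse attention

Hard-attention transformers lie in $\mathsf{AC}^0$ (Hao et al., 2022). Approximate majority is in $\mathsf{AC}^0$ (Ajtai, 1983), but it needs superlinear circuit size (Chaudhuri and Radhakrishnan, 1996). Hard attention with a constant number of heads and layers cannot compute it (Barceló et al., 2024, building on Hahn, 2020). Our construction shows that $\log N$ heads suffice.

The closest lower bound is due to Ding (2026), who proves a top-k switching lemma and an average-case depth bound for Andreev's function when hidden states have bounded size. That function involves exact parities, so full attention computes it by reading averages to inverse polynomial accuracy. Our separation concerns the output of a single head at constant accuracy, and hidden states are unrestricted.

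## 3 Method

### 3.1 Setting

Throughout, $N$ exceeds an absolute constant, $H\ge1$, $1\le k\le N/2$, and $\log$ has base 2. We write
$$\kappa=Hk+1,$$
which bounds the number of tokens that one token reads in a layer, itself included. The letters $c,C$ denote positive absolute constants.

**Definition 1 (k-MIP transformer).** A *block* maps $\mathbf X$ to $\mathbf Y+\mathrm{MLP}(\mathbf Y)$, where
$$\mathbf Y=\mathbf X+\sum_{h=1}^H\mathrm{softmax}\Big(\mathcal T_k\big(\mathbf X\mathbf W_Q^h(\mathbf X\mathbf W_K^h)^\top\big)\Big)\mathbf X\mathbf W_V^h\mathbf W_O^h .$$
The operator $\mathcal T_k$ keeps the $k$ largest entries of each row, breaking ties towards smaller indices, and replaces the rest by $-\infty$. The MLP is a row-wise two-layer ReLU network.

A *k-MIP transformer of depth $L$* appends a fixed positional encoding $\mathbf p_i$ to token $i$, applies $L$ blocks, and returns a fixed set of coordinates. Its *width* is the largest of its embedding, head and hidden dimensions. Weights and encodings may depend on $N$, but not on the input. A *full-attention transformer* is a composition of blocks without $\mathcal T_k$.

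### 3.2 Averaging with certified samples

Arrange the numbers to be averaged on a grid $[b]^m$, where $b$ is polylogarithmic in $N$. Each axis-parallel line is short enough to be stored in one token. A sample $A$ of $\sqrt b$ elements of $[b]$ defines a subgrid $A^m$. If $A$ estimates the average of every line well, then $A^m$ estimates the average of the grid well.

The error of $A$ on a line is an inner product between a vector describing $A$ and the vector of entries of the line. Hence one maximum inner product query finds the worst line for $A$. Different tokens test different samples, and we choose the samples so that no input spoils all of them. A second query selects the best sample. This reduces the number of entries to its square root, and a standard max–min argument handles what remains.

**Proposition 1 (Averaging).** *Suppose that token $j$ holds $\phi_j\in[0,1]^F$, and let $0<\eta<1$. There is a k-MIP transformer of width $(\kappa F\log N/\eta)^{O(1)}$ and depth*
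$$O\left(1+\frac{\log\min\{N,\;F\log N/\eta\}}{\log\kappa}\right)$$
*that, on every input, gives every token each coordinate of $\frac1N\sum_j\phi_j$ to within $\eta$.*

The proof is in Appendix B.

## 4 Expressive power

### 4.1 Uniform approximation of full-attention transformers

For a matrix $\mathbf X$, let $|\mathbf X|$ be the largest Euclidean norm of a row.

**Theorem 1 (Depth-efficient approximation).** *Let $T_{\rm full}$ be a full-attention transformer with $L$ blocks, let $K\subset\mathbb R^d$ be compact, and let $\varepsilon>0$. For all $N\ge N_0(T_{\rm full},K,\varepsilon)$ and all $H,k$, there is a k-MIP transformer $T$ of width at most $(\kappa\log N)^C$ and depth at most*
$$CL\left(1+\frac{\log\log N}{\log\kappa}\right)$$
*such that $|T(\mathbf X)-T_{\rm full}(\mathbf X)|\le\varepsilon$ for all $\mathbf X\in K^N$.*

*Conversely, for a single block of uniform attention, with $K=[0,1]$ and $\varepsilon=1/4$, depth $c(1+\log\log N/\log\kappa)$ is necessary at any width.*

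The theorem is proven in Appendix C, using Appendix D.2 for the converse.

**The sparsity needed for constant overhead.** One head with $k=\lceil\log N\rceil$ gives depth $O(L)$, with an absolute implied constant. So do $\lceil\log N\rceil$ heads with $k=1$. Constant overhead is attainable exactly when $Hk\ge(\log N)^{\Omega(1)}$.

**Comparison to fixed patterns.** If each token reads $\kappa$ predetermined tokens per layer, an output at depth $L$ depends on at most $\kappa^L$ inputs. Approximating the mean to within $1/4$ then requires $\kappa^L\ge N/2$. At $\kappa\approx\log N$, input-dependent selection therefore lowers the depth from order $\log N/\log\log N$ to a constant.

### 4.2 The depth cost of one attention head

In Theorem 1 the weights of the target do not grow with $N$. We now let the temperature, dimension and accuracy vary.

**Definition 2 (Depth cost).** Consider tokens $(\mathbf q_i,\mathbf k_i,v_i)\in\mathbb R^d\times\mathbb R^d\times[0,1]$ with $\|\mathbf q_i\|^2,\|\mathbf k_i\|^2\le B$, and let
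$$\mathrm{Attn}_i=\frac{\sum_je^{\langle\mathbf q_i,\mathbf k_j\rangle}v_j}{\sum_je^{\langle\mathbf q_i,\mathbf k_j\rangle}}.$$
For $0<\varepsilon\le1/4$, the *depth cost* $\mathcal L$ is the least depth of a k-MIP transformer, of any width, whose output at every token $i$ is within $\varepsilon$ of $\mathrm{Attn}_i$ on all such inputs.

**Theorem 2 (Upper bound).** *We have*
$$\mathcal L\le C\left(1+\frac{\min\{\log N,\;B+\log(d/\varepsilon)+\log\log N\}}{\log\kappa}\right),$$
*and this depth is attained at width $(\kappa e^Bd\log N/\varepsilon)^{C}$.*

**Theorem 3 (Lower bound).** *If $d\ge25\ln N$, then*
$$\mathcal L\ge c\left(1+\frac{\log\log N}{\log\kappa}+\frac{\min\{\log N,\;\log(1/\varepsilon)+B^2/\log N\}}{\log(\kappa\log N)}\right).$$
*For smaller $d$, the bound holds with the term $B^2/\log N$ omitted.*

These theorems are proven in Appendices C and D. They match in the following regimes.

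**Corollary 1.**

1. *For fixed $B,d,\varepsilon$, we have $\mathcal L=\Theta(1+\log\log N/\log\kappa)$.*
2. *If $\kappa\ge\log N$ and $B+\log d=O(\log\kappa)$, then $\mathcal L=\Theta(1+\log\min\{N,1/\varepsilon\}/\log\kappa)$.*
3. *If $\kappa\ge\log N$, $d\ge25\ln N$ and $B=\Omega(\log N)$, then $\mathcal L=\Theta(1+\log N/\log\kappa)$.*
4. *For fixed $\varepsilon$ and $25\ln N\le d\le N^{o(1)}$, constant depth is attainable with $Hk=N^{o(1)}$ if and only if $B=o(\log N)$.*

*Proof.* The first three parts follow by substitution. If $B=o(\log N)$, take $H=1$ and $k=\lceil e^Bd\log N\rceil$ in Theorem 2. Otherwise $B=\Omega(\log N)$ along a subsequence, and there the bound of Theorem 3 diverges whenever $\kappa=N^{o(1)}$. ∎

**The temperature threshold.** Alman and Song (2023) show that attention in logarithmic dimension can be approximated in almost linear time when the logits are $o(\log N)$. Under the Strong Exponential Time Hypothesis, they prove hardness at inverse polynomial accuracy for logits of order $\log N$. Part 4 shows that the same scale governs sparsification, unconditionally and at constant accuracy.

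**The origin of the lower bound.** At a suitable input, we associate a sparse graph on the tokens with any shallow k-MIP transformer. If no two values in a set are adjacent, and none of them individually affects a given output, then they can all be changed together without affecting it. At low temperature, $N$ queries can attend to sets so varied that, for some query, almost all of the attention weight lies on such a set.

**Consequences for GraphGPS.** Theorem 3 also holds when k-MIP attention is combined with message passing, as in GraphGPS (Rampášek et al., 2022). It applies to every fixed graph of in-degree at most $\kappa$, with arbitrary positional and structural encodings (Appendix E.1).

## 5 Conclusion

Given positional encodings and logarithmic $k$, replacing a fixed full-attention transformer by a k-MIP transformer costs only a constant factor in depth. The approximation is deterministic and uniform over inputs. When the logits grow like $\log N$, a single head instead costs order $\log N/\log\kappa$ layers.

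**Limitations.** The bounds do not match in general for $\log\kappa\ll B\ll\log N$. For $\kappa<\log N$ and $B=\Omega(\log N)$, they differ by a factor of up to $\log\log N$. The construction uses exact arithmetic and encodings whose existence is shown by the probabilistic method. We do not claim that training finds it.

## A Background

### A.1 Samplers

For $y\in[0,1]^n$ and a tuple $A\in[n]^a$, write $\bar y=\frac1n\sum_uy_u$ and $y[A]=\frac1a\sum_{r=1}^ay_{A(r)}$. The next lemma is the standard existence proof for averaging samplers (see Zuckerman, 1997).

**Lemma 1.** *Let $0<\delta<1$ and $a>2\delta^{-2}\ln(8T/\delta)$. For every $n$ there are $A_1,\dots,A_T\in[n]^a$ such that, for every $y\in[0,1]^n$, fewer than $n$ indices $t$ satisfy $|y[A_t]-\bar y|>\delta$.*

*Proof.* Choose the tuples independently and uniformly. Rounding the entries of $y$ down to multiples of $\delta/2$ changes $y[A_t]-\bar y$ by at most $\delta/2$. There are at most $(4/\delta)^n$ rounded vectors. For each of them, a tuple errs by more than $\delta/2$ with probability at most $2e^{-a\delta^2/2}$, by Hoeffding's inequality. The probability that some rounded vector has $n$ such tuples is therefore at most $(8T\delta^{-1}e^{-a\delta^2/2})^n<1$. ∎

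### A.2 ReLU networks

If $|y|\le\Lambda$ and $g\in\{0,1\}$, then
$$gy=\mathrm{ReLU}(y-\Lambda(1-g))-\mathrm{ReLU}(-y-\Lambda(1-g)).$$
We call this exact operation *gating*. Linear interpolation approximates a $\Lambda$-Lipschitz function on an interval of length $\ell$ to within $\eta$, using $O(1+\Lambda\ell/\eta)$ ReLUs. General products are approximated through $4xy=(x+y)^2-(x-y)^2$.

### A.3 Random restrictions

A *$p$-restriction* independently leaves each bit free with probability $p$ and otherwise fixes it uniformly. We use the switching lemma of Håstad (1986) in the form given by O'Donnell (2014, Section 4.4).

**Switching lemma.** *After a $p$-restriction, a DNF of width at most $w$ has decision tree depth at least $s$ with probability at most $(5pw)^s$.*

## B Proof of Proposition 1

Every intermediate result is written to fresh coordinates, initially zero, and is then preserved by the residual connections. Unused sublayers have zero weights. Data that do not depend on the input are stored in the encodings $\mathbf p_i$. All quantities are bounded, so gating is available.

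### B.1 Preliminary lemmas

**Lemma 2 (Gather).** *Suppose that token $j$ holds a bounded vector $y_j\in\mathbb R^e$. Assign to each token a fixed list of at most $R$ tokens, with repetitions allowed and total length at most $N$. Then $O(1+\log R/\log\kappa)$ blocks and $(eR\kappa)^{O(1)}$ additional width give each token the concatenation of the vectors on its list.*

*Proof.* We first compute sums over fixed sets $J_i$ with $|J_i|\le Hk$. Split $[N]$ into parts $V_1,V_2$ of size at least $k$, and use gating to form $y'_j=y_j\mathbf 1[j\in V_1]$. Divide $J_i\cap V_1$ among the $H$ heads, and pad each share to a set $J$ of exactly $k$ tokens using $V_2$.

As in the sparse averaging construction of Sanford et al. (2023), use the score
$$-\prod_{r\in J}(j-r)^2 .$$
This is the inner product of a coefficient vector stored in $\mathbf p_i$ with the vector $(1,j,\dots,j^{2k})$ stored in $\mathbf p_j$. It vanishes on $J$ and is negative elsewhere, so the head averages uniformly over $J$. With values $ky'_j$, the heads together return the sum over $J_i\cap V_1$. Repeat with the two parts exchanged. Since $\kappa\le2Hk$, sums over fixed sets of size at most $\kappa$ take $O(1)$ blocks.

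Now give each list entry its own helper token. The helper fetches its vector as a one-term sum. By gating, it places the vector in the slot of $\mathbb R^{eR}$ that corresponds to its position in the list. Add the helpers of each list along a $\kappa$-ary tree of height $1+\lceil\log_\kappa R\rceil$, rooted at the owner of the list. Each level of this forest has at most $N$ nodes, so its nodes can be assigned to distinct tokens. ∎

**Lemma 3 (Search).** *Fix at most $N/k$ candidate tokens, divided into fixed classes. Each candidate holds a bounded key and a bounded payload. Suppose that some tokens hold bounded queries, and that each of these tokens is assigned a nonempty class. Then $O(1)$ blocks give each of them the payload of the first candidate in its class whose key has maximum inner product with its query. The additional width is polynomial in $\kappa$ and the dimensions.*

*Proof.* Number the classes by positive integers. By Lemma 2, copy the $r$-th candidate to tokens $(r-1)k+1,\dots,rk$. Give all remaining tokens class $0$ and key $0$. For a query of class $g$ and a key of class $g'$, add $-\Lambda(g-g')^2$ to the score. This term is an inner product in three further coordinates.

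For large $\Lambda$, every copy in the correct class outscores all other tokens. By the tie-breaking rule, the head selects exactly the $k$ copies of the first maximizer. Their average is its payload. ∎

### B.2 The averaging algorithm

Set
$$\delta=\frac{\eta}{2(1+\log N)},\qquad a=\lfloor2\delta^{-2}\ln(8N/\delta)\rfloor+1,\qquad b=a^2,\qquad W=2kFa.$$
If $N<bW$, one token gathers the entire input and averages it, and all tokens then gather the result. Otherwise let $n=b^m$ be the largest power of $b$ with $n\le N/W$. Then $1\le m\le\log N\le a$ and $N/n<bW$.

Partition the tokens into groups $G_u$, indexed by $u\in[b]^m$, of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$. Put
$$z_u=\frac n{2N}\sum_{j\in G_u}\phi_j\in[0,1]^F .$$
The desired mean is $2\bar z$. We treat the $F$ coordinates separately, so for the rest of this subsection $z_u$ is a scalar.

**Certifying a sample.** Apply Lemma 1 to obtain $A_1,\dots,A_{mn}\in[b]^a$, noting that $mn\le N$. Identify each axis-parallel line $\ell$ of the grid with $[b]$, and define
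$$\mathrm{err}(t)=\max_\ell\big|\,z|_\ell[A_t]-\overline{z|_\ell}\,\big|.$$
There are $mn/b$ lines. On each of them, fewer than $b$ tuples err by more than $\delta$. Hence some $t$ has $\mathrm{err}(t)\le\delta$. Let $A$ be the first tuple that minimizes $\mathrm{err}$, and put
$$y_r=z_{(A(r_1),\dots,A(r_m))}\qquad(r\in[a]^m).$$

Let $\mu_j$ be the expectation of $z_u$ when the coordinates of $u$ are independent, the first $j$ are uniform entries of $A$, and the others are uniform on $[b]$. Then $\mu_0=\bar z$ and $\mu_m=\bar y$. Each difference $\mu_j-\mu_{j-1}$ is an average of errors of $A$ on lines in direction $j$. Therefore
$$|\bar y-\bar z|\le m\delta. \tag{1}$$

**Averaging the sample.** The vector $y$ has $M=a^m=\sqrt n$ entries. We use the row-and-column argument of Goldreich and Zuckerman (1997). By Lemma 1, fix $M^2$ tuples $A'_{\alpha\beta}$, with $\alpha,\beta\in[M]$, such that on any $y$ fewer than $M$ of them err by more than $\delta$. Define
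$$\hat y=\max_\alpha\min_\beta\,y[A'_{\alpha\beta}].$$
Every row contains an accurate tuple, so $\hat y\le\bar y+\delta$. Some row contains only accurate tuples, so $\hat y\ge\bar y-\delta$. Together with (1), this gives $|2\hat y-2\bar z|\le2(m+1)\delta\le\eta$.

### B.3 Reduction of Proposition 1 to Lemmas 2 and 3

Both families of tuples are independent of the input. We store $A_t$ as an $a\times b$ matrix with one-hot rows. Within each step below, the named roles are assigned to distinct tokens. The index $f\in[F]$ denotes a coordinate, which a token selects by gating.

1. Token $u$ gathers the group $G_u$ and computes $z_u$.
2. For each line $\ell$ and each sign, token $(f,\ell,\pm)$ gathers the line and forms $\pm z|_\ell\in\mathbb R^b$ in coordinate $f$.
3. Token $(f,t)$ searches these vectors in class $f$, with query $\frac1a\sum_r\mathbf e_{A_t(r)}-\frac1b\mathbf 1$. It receives the maximizing vector and computes the inner product by gating. The result is $\mathrm{err}(t)$.
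4. For $r\in[a]^m$, token $(f,r)$ searches the tokens $(f,t)$, which have keys $-\mathrm{err}(t)$, with query $1$. All tokens with the same $f$ receive the same matrix $A$.
5. By gating, token $(f,r)$ forms the concatenated one-hot codes of $A(r_1),\dots,A(r_m)$. It searches the tokens $u$, keyed by the concatenated one-hot codes of their coordinates, and obtains $y_r$.
6. Token $(f,\alpha,\beta)$ gathers $a$ entries of $y$ and computes $y[A'_{\alpha\beta}]$. One search gives the row minima, and a second gives their maximum.
7. One token gathers the $F$ results and doubles them. Every token then gathers from it.

Each gather has total length at most $\max\{N,2Fan\}=N$. Each search has at most $2Fan\le N/k$ candidates. Thus Lemmas 2 and 3 apply.

There are $O(1)$ gathers and searches, and every list has length at most $\min\{N,bW\}$. This is also true in the case $N<bW$. Since
$$\log(bW)=O\big(\log\kappa+\log(F\log N/\eta)\big),$$
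the depth and width are as claimed. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 2

We reduce the head to averages using random Fourier features (Rahimi and Recht, 2007; see also Choromanski et al., 2021). Put $g(\mathbf k)=e^{(\|\mathbf k\|^2-B)/2}\le1$ and
$$G(\mathbf q,\mathbf k)=e^{-\|\mathbf q-\mathbf k\|^2/2}g(\mathbf k)=e^{\langle\mathbf q,\mathbf k\rangle-\|\mathbf q\|^2/2-B/2}\in[e^{-2B},1].$$
Then $\mathrm{Attn}_i=U_i/V_i$, where
$$U_i=\frac1N\sum_jG(\mathbf q_i,\mathbf k_j)v_j,\qquad V_i=\frac1N\sum_jG(\mathbf q_i,\mathbf k_j).$$
We have $0\le U_i\le V_i$ and $V_i\ge e^{-2B}$. It therefore suffices to estimate both to within $O(\eta)$, where $\eta=c\varepsilon e^{-2B}$ and $c$ is small.

Draw $\omega_1,\dots,\omega_P$ independently from $\mathcal N(0,I_d)$, and let $\psi(\mathbf z)=\frac1P\sum_r\cos\langle\omega_r,\mathbf z\rangle$. Its expectation is $e^{-\|\mathbf z\|^2/2}$. With probability at least $1/2$ we have $\frac1P\sum_r\|\omega_r\|^2\le2d$, and then $\psi$ is $\sqrt{2d}$-Lipschitz.

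The ball of radius $2\sqrt B$ has a net of mesh $\eta/(5\sqrt d)$ with at most $(1+20\sqrt{dB}/\eta)^d$ points. Apply Hoeffding's inequality with accuracy $\eta/2$ at each net point. For some $P=(d/\eta)^{O(1)}$, we can then fix frequencies that satisfy the norm bound and
$$|\psi(\mathbf z)-e^{-\|\mathbf z\|^2/2}|\le\eta\qquad(\|\mathbf z\|\le2\sqrt B).$$

Token $j$ computes $4P$ features: $g(\mathbf k_j)\cos\langle\omega_r,\mathbf k_j\rangle$, $g(\mathbf k_j)\sin\langle\omega_r,\mathbf k_j\rangle$, and their products with $v_j$. By Appendix A.2, accuracy $\eta$ takes $O(1)$ MLPs of width $(d/\eta)^{O(1)}$. Clip the features to $[-1,1]$, rescale them to $[0,1]$, and apply Proposition 1. Every token then knows every feature mean to within $O(\eta)$.

Token $i$ multiplies these means by $\cos\langle\omega_r,\mathbf q_i\rangle$ and $\sin\langle\omega_r,\mathbf q_i\rangle$ and averages over $r$. By the formula for the cosine of a difference, this gives $U_i$ and $V_i$ to within $O(\eta)$. The products, and the reciprocal on $[e^{-2B}/2,2]$, again take $O(1)$ MLPs of polynomial width. Proposition 1 now gives the stated depth and width. ∎

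Several heads can be simulated together by concatenating their features, which only multiplies $F$ by the number of heads.

### C.2 Reduction of Theorem 1 to Theorem 2

Attention outputs are convex combinations of values. Hence all intermediate matrices of $T_{\rm full}$ on $K^N$ satisfy $|\mathbf X|\le R$, for some $R$ independent of $N$. Changing every logit by at most $t$ changes a softmax distribution by at most $e^{2t}-1$ in $\ell_1$. It follows that every block is $\Lambda$-Lipschitz on the convex set $\{|\mathbf X|\le R+1\}$, for some $\Lambda\ge1$ independent of $N$.

On this set, each attention sublayer is an affine function of finitely many heads as in Definition 2, after rescaling the values to $[0,1]$. The number of these heads, their dimension and their bound $B$ are independent of $N$. Use Appendix C.1 to approximate each block to within $\min\{1,\varepsilon\}/(L\Lambda^L)$, copying its MLP exactly.

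By induction, the simulated matrices stay in the set, and the final error is at most $\varepsilon$. For $N\ge N_0$, all constants that depend on $T_{\rm full},K,\varepsilon$ are absorbed by the term $\log\log N$ in the depth and the factor $\log N$ in the width. The converse is proven in Appendix D.2. ∎

## D Proof of Theorem 3

Fix a k-MIP transformer of depth $L$ that achieves error $\varepsilon\le1/4$. We will fix the queries and keys of the target head and let its values be the bits of $x\in\{0,1\}^N$. If all target queries are zero, the target is the mean of $x$. In particular, $L\ge1$.

### D.1 Views

The *view* of token $i$ at level $0$ is $\tau_i^0(x)=(i,x_i)$. Its view $\tau_i^{l+1}(x)$ consists of $\tau_i^l(x)$ and, for each head, the set of level-$l$ views of the $k$ selected tokens. A view identifies its token and contains that token's earlier views. By induction, it determines the token's embedding.

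Call the views $\tau_1^l(x),\dots,\tau_N^l(x)$ *present* at $x$. Each head and each level-$l$ view of a querying token determine a total order on all level-$l$ views: by decreasing score, then by token index, then arbitrarily. The head selects the first $k$ present views in this order. We use no other property of the network.

### D.2 The term $\log\log N/\log\kappa$

This part is a quantitative restriction argument in the manner of Chaudhuri (1996) and Hahn (2020). Let the target be the mean. We may assume $\kappa\le\log N$ and $L\le\log\log N$, since otherwise the bound is immediate. Put $s_0=\lceil\log^4N\rceil$ and $s_{l+1}=s_l^{4\kappa}$, and suppose that $s_L\le\sqrt N$.

We claim that, after fixing at most $lN/(4L)$ bits, each $\tau_i^l$ takes at most $s_l$ values and depends on at most $s_l$ free bits. This holds for $l=0$. Assume it for some $l<L$, and write $s=s_l$ and $t=s^3$.

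Under a partial assignment, call a level-$l$ view *possible* if it is present in some completion, *certain* if it is present in all completions, and *open* if it is possible but not certain. Let $\mathcal V$ be the set of views that are possible at the start of this step, so $|\mathcal V|\le Ns$.

Draw $\lfloor N/(4Ls)\rfloor$ independent uniform elements of $\mathcal V$, one at a time. Whenever the drawn view is still possible, fix at most $s$ bits to make it certain. This fixes at most $N/(4L)$ bits, and the set of open views only shrinks.

Fix one of the at most $NsH\le N^2$ relevant orders. Call a draw *successful* if it is among the first $t$ open views in this order, or if fewer than $t$ open views remain. Given the past, a draw succeeds with probability at least $t/(Ns)=s^2/N$. The number of successes therefore dominates a binomial variable with mean at least $s/(8L)\ge\log^3N$. Since $k\le\log N$, the Chernoff and union bounds give an outcome in which every order has at least $k$ successes.

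For each order, either fewer than $t$ open views remain, or there are $k$ certain views that are each preceded by fewer than $t$ open views. In both cases, on every completion, the last selected view is preceded by fewer than $t$ open views and fewer than $k$ present views. All selected views are thus among the first $t+k\le2s^3$ possible views.

Consequently, $\tau_i^{l+1}$ takes at most $s(2s^3)^{Hk}\le s^{4\kappa}$ values. It depends on at most $s+sH\cdot2s^3\cdot s\le s^{4\kappa}$ free bits. This proves the claim.

Now fix at most $s_L$ more bits to make $\tau_1^L$ constant. More than $N/2$ bits remain free. The mean therefore varies by more than $1/2$ while the output of token $1$ is constant, which is a contradiction. Hence $(4\kappa)^L\log s_0>\frac12\log N$, and
$$L\ge c\,\frac{\log\log N}{\log\kappa}. \tag{2}$$
A constant view $\tau_1^L$ also fixes $x_1$. The same argument therefore applies to the residual block $x_i\mapsto x_i+\bar x$, which proves the converse in Theorem 1.

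### D.3 Preliminary lemmas

Write $x^U$ for $x$ with the bits in $U$ flipped, and $x^u$ for $x^{\{u\}}$. Define
$$S_i(x)=\{u:\tau_i^L(x^u)\ne\tau_i^L(x)\},\qquad D=\lceil4\log N\rceil,\qquad\Delta=4D(640\kappa^2D^3)^L .$$
The first lemma applies the switching lemma layer by layer, as in Beame and Håstad (1989) and Ding (2026).

**Lemma 4.** *There is an input $x$ such that $|S_i(x)|\le\Delta$ and $|S_i(x^u)|\le\Delta$ for all $i$ and $u$.*

*Proof.* We may assume $\kappa,L\le N$, since otherwise $\Delta\ge N$. Suppose that, under the current restriction, every $\tau_i^l$ has a decision tree of depth at most $D$. This holds for $l=0$. There are then at most $E=N2^D$ possible views. We apply two further restrictions.

**First restriction.** For each order, each $t\le E$ and each $r\le k$, consider the statement that at least $r$ of the first $t$ possible views are present. This is a DNF of width at most $kD$, and there are at most $E^2Hk\le N^34^D$ such statements.

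Apply a $p_1$-restriction with $p_1=1/(10kD)$. By the switching lemma, all these statements get decision trees of depth at most $4D$, except with probability $N^34^D2^{-4D}\le N^{-5}$.

To compute $\tau_i^{l+1}$, first evaluate $\tau_i^l$, which determines the orders. Then locate each selected view by binary search on $t$, in at most $2D$ steps. This gives a decision tree of depth at most $D+8HkD^2\le D':=8\kappa D^2$. We may assume that no path queries a bit twice.

**Second restriction.** Apply a $p_2$-restriction with $p_2=1/(8D')$. Suppose that the pruned tree has depth greater than $D$. Then a uniform completion follows a path with more than $D$ free bits with probability at least $2^{-D}$.

On the other hand, the completed input is independent of the set of free bits, and its path in the original tree has length at most $D'$. So this path has more than $D$ free bits with probability at most $(p_2D')^{D+1}\le8^{-D}$. Each pruned tree thus exceeds depth $D$ with probability at most $4^{-D}\le N^{-8}$.

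**Sensitivity.** Iterate over the $L$ layers. After a $p$-restriction with $p=(p_1p_2)^L\ge4D/\Delta$, all $\tau_i^L$ have depth at most $D$, except with probability $2N^{-4}$.

Generate this restriction from a uniform $x$ and an independent set of free bits. If $|S_i(x)|>\Delta$, the expected number of free bits in $S_i(x)$ exceeds $4D$. By Chebyshev's inequality, more than $D$ of them are free with probability at least $1/2$, and this forces depth greater than $D$. Hence
$$\Pr_x\big[\max_i|S_i(x)|>\Delta\big]\le4N^{-4}.$$
A union bound over $x$ and its $N$ neighbors completes the proof. ∎

Lemma 4 concerns single flips. The next lemma uses the form of top-k selection to control many simultaneous flips.

Fix $x$ as in Lemma 4. Define the *conflict graph* on $[N]$ by joining distinct $u$ and $v$ whenever, for some $i$,
$$v\in S_i(x)\quad\text{and}\quad u\in S_i(x)\cup S_i(x^v).$$
This graph has at most $2N\Delta^2$ edges. Each $S_i(x)$ is a clique, so it meets an independent set in at most one element.

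**Lemma 5.** *Let $I$ be an independent set of the conflict graph. For all $i$, all $l\le L$ and all $U\subseteq I$,*
$$\tau_i^l(x^U)=\tau_i^l\big(x^{U\cap S_i(x)}\big).$$
*In particular, the bits in $I\setminus S_i(x)$ can be set arbitrarily without changing the output of token $i$.*

*Proof.* We use induction on $l$. The case $l=0$ holds because $i\in S_i(x)$.

For the step, put $z=x^{U\cap S_i(x)}$ and $U'=U\setminus S_i(x)$, so that $x^U=z^{U'}$. No $u\in U'$ lies in $S_i(z)$. This is clear if $z=x$. If $z=x^v$, such a $u$ would be adjacent to $v$. Therefore
$$\tau_i^{l+1}(z^u)=\tau_i^{l+1}(z)\qquad(u\in U'). \tag{3}$$

By the induction hypothesis, each $\tau_j^l$ depends on at most one bit of $I$ when the other bits agree with $x$. So for each $j$ there is a point $z_j\in\{z\}\cup\{z^u:u\in U'\}$ with $\tau_j^l(z^{U'})=\tau_j^l(z_j)$. By (3), token $i$ has the same level-$(l+1)$ view at $z_j$ as at $z$. This has two consequences.

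- If $j=i$, or if some head of $i$ selects $j$ at $z$, then $\tau_j^l(z_j)$ is part of that common view. Hence $\tau_j^l(z^{U'})=\tau_j^l(z)$.
- If a head of $i$ does not select $j$ at $z$, then it does not select $j$ at $z_j$. Hence, in that head's order, $\tau_j^l(z^{U'})$ comes after all $k$ views selected at $z$.

At $z^{U'}$, each head of $i$ thus uses the same order as at $z$. Its previously selected views are still present, and every other present view comes after them. So $\tau_i^{l+1}(z^{U'})=\tau_i^{l+1}(z)$. ∎

Finally, we construct the target head. Let
$$B_0=\min\{B,\tfrac14\ln N\},\qquad\gamma=\exp\left(-\frac{B_0^2}{300\ln N}\right)\ge N^{-1/8}.$$

**Lemma 6.** *If $d\ge25\ln N$, there are admissible queries and keys whose attention distributions $\pi_1,\dots,\pi_N$ satisfy*
$$\pi_i(u)\le2N^{-3/4}\quad\text{for all }i,u,\qquad\sum_{i=1}^N\min\{\pi_i(u),\pi_i(v)\}\le4\gamma\quad\text{for all }u\ne v .$$

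*Proof.* Put $d_0=\lceil24\ln N\rceil\le d$ and $\beta=B_0/d_0\le1$. Choose independent uniform vectors $\mathbf g_i,\mathbf c_u\in\{\pm1\}^{d_0}$. Take $\mathbf q_i=\sqrt\beta\,\mathbf g_i$ and $\mathbf k_u=\sqrt\beta\,\mathbf c_u$, padded with zeros. Their squared norms equal $B_0$, and $\pi_i$ is proportional to
$$w_i(u)=\frac{e^{\beta\langle\mathbf g_i,\mathbf c_u\rangle}}{(\cosh\beta)^{d_0}}\in[0,N^{1/4}].$$
We apply Hoeffding's inequality three times.

First, all pairs $\mathbf c_u,\mathbf c_v$ have Hamming distance at least $d_0/4$, except with probability $N^2e^{-d_0/8}\le1/N$.

Second, given $\mathbf g_i$, the weights $w_i(u)$ are independent with mean $1$. So $\sum_uw_i(u)\ge N/2$, except with probability $e^{-\sqrt N/2}$.

Third, condition on keys that satisfy the distance bound. If $\mathbf c_u$ and $\mathbf c_v$ are at distance $\rho$, then
$$\mathbb E\sqrt{w_i(u)w_i(v)}=(\cosh\beta)^{-\rho}\le e^{-\beta^2d_0/12}\le\gamma,$$
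using $\ln\cosh\beta\ge\beta^2/3$. So $\sum_i\sqrt{w_i(u)w_i(v)}\le2\gamma N$, except with probability $e^{-2\gamma^2\sqrt N}\le e^{-2N^{1/4}}$.

By a union bound, all these events hold for some choice. Then $\pi_i(u)\le2w_i(u)/N$. Both claims follow, since a minimum is at most a geometric mean. ∎

### D.4 Reduction of Theorem 3 to the lemmas

**The temperature term.** Fix the queries and keys of Lemma 6, and form the conflict graph of the resulting network on $\{0,1\}^N$. Summing Lemma 6 over the edges and averaging over $i$ gives a token $i$ with
$$\sum_{\{u,v\}\text{ an edge}}\min\{\pi_i(u),\pi_i(v)\}\le8\gamma\Delta^2 .$$
From each edge, delete an endpoint of least $\pi_i$-weight. Delete $S_i(x)$ as well. The remaining set $I$ is independent, and
$$\pi_i(I)\ge1-8\gamma\Delta^2-2\Delta N^{-3/4}\ge1-10\gamma\Delta^2 .$$

Set the bits in $I$ first all to $0$ and then all to $1$. By Lemma 5, token $i$ returns the same output on both inputs, while $\mathrm{Attn}_i$ changes by $\pi_i(I)$. Hence $\varepsilon\ge\frac12-5\gamma\Delta^2$, and
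$$\Delta^2\ge\frac1{20\gamma}. \tag{4}$$

**The accuracy term.** Now let the target be the mean, and form the conflict graph for this target. Its average degree is at most $4\Delta^2$. As in the adversary argument of Valiant (1975), we use Turán's theorem, which gives an independent set of size at least $N/(5\Delta^2)$. This set contains at most one element of $S_1(x)$. Lemma 5 then gives $2\varepsilon\ge1/(5\Delta^2)-1/N$, so
$$\Delta^2\ge\tfrac1{15}\min\{N,1/\varepsilon\}. \tag{5}$$

Since $L\ge1$, we have $\log(20\Delta^2)\le CL\log(\kappa\log N)$. Also, $\log(1/\gamma)\ge c\min\{\log N,B^2/\log N\}$. Combining $L\ge1$ with (2), (4) and (5) proves Theorem 3. Only (4) uses the assumption on $d$. ∎

## E Discussion of the theorems

### E.1 Extension to GraphGPS

Appendix D uses only the description in terms of views. It therefore allows arbitrary pairwise scores, arbitrary token-wise maps, and arbitrary functions of the selected tokens.

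Fix a graph of in-degree at most $\kappa$, together with its edge features and encodings. Add $\lceil\kappa/k\rceil$ heads whose orders depend only on token indices and which together select all in-neighbors. In GraphGPS, an edge is updated from its previous embedding and those of its endpoints. By induction, the views of the endpoints determine the edge embedding, and a node's view determines its own embedding. The extra heads increase $\kappa$ by a factor of at most three, so Theorem 3 holds with a different absolute constant.

### E.2 The role of positional encodings

Uniform approximation is impossible without positional information. Suppose that all $\mathbf p_i$ are equal, that the inputs are bits, and that the first $2k$ tokens contain $k$ zeros and $k$ ones. By induction, tokens with equal bits have equal embeddings at every layer, and every head selects among the first $2k$ tokens. The output of token $1$ then ignores the remaining bits. Its worst-case error for the mean is at least $\frac12-k/N$, at any depth.

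The encodings in Theorem 1 need not reflect the graph. The guarantee holds for every input, and the target is permutation equivariant. Any numbering of the nodes may therefore be used, and two numberings give outputs within $2\varepsilon$ of each other at every node.
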